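\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\arcsec}{arcsec}

\begin{document}
\title{Lifting Sylvester equations: the cost in norm and in rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

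\begin{abstract}
A Sylvester equation $AX-XB=C$ with $\|A\|\leq 1$ can be lifted to an equation $UY-YB=R$ with $U$ unitary. We ask how much of the original equation can be retained. Over all equations with $B$ bounded below by $a\geq1$, the estimates $\|Y\|\leq K\|X\|$ and $\|R\|\leq L\|C\|$ can be guaranteed if and only if $\arcsec a+\arcsec K+\arcsec L\geq\pi/2$, and then the rank of the right-hand side need not increase. For matrices with $\|B^{-1}\|<1$, keeping $m$ prescribed non-zero singular values of $X$ (including the largest) within a uniform factor costs exactly a factor $m$ in this rank, in the worst case. When $A$ and $B$ are contractions and both are dilated to unitaries, we find the optimal $L$ for each $K>1$. It is attained with $\rank R\leq 2\rank C$, while any smaller rank forces at least $L^2$ in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

Sylvester equations
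\begin{equation}\label{E:syl}
AX-XB=C
\end{equation}
with a right-hand side of small rank come from discretized partial differential equations, and they also describe structured matrices such as those of Cauchy and Hankel type; see \cite{BT,BR}. If $A$ and $B$ are normal with well-separated spectra, then the singular values $s_j(X)$ decay quickly \cite{BT}. Clou\^atre, Klippenstein and Slevinsky \cite{CKS} treat a non-normal $A$ by exchanging it for a unitary dilation. The present paper concerns the theorem that makes this exchange possible. In its statement, $A$ and $B$ act on Hilbert spaces $\cH'$ and $\cH$, and $P_{\cH'}$ is the orthogonal projection onto $\cH'$.

\begin{theorem}[{\cite[Theorem 4.2]{CKS}}]\label{T:CKS}
Suppose that \eqref{E:syl} holds, that $\|A\|=1$, and that the spectrum of $B$ misses the closed unit disc. Then there are a unitary dilation $U$ of $A$ and an operator $Y$ with
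\[
P_{\cH'}Y=X,\qquad UY-YB=C,\qquad \|Y-X\|\leq\|X\|\sum_{n=1}^\infty\|B^{-n}\|.
\]
\end{theorem}

The exchange has a price. For self-adjoint $B$ with spectrum in $[a,b]$, where $a>1$, the resulting bound on the singular values \cite[Corollary 4.3]{CKS} carries the factor
\[
1+\frac{\|X\|}{s_\ell(X)(a-1)},
\]
which is an estimate for $s_\ell(Y)/s_\ell(X)$. It is large when $a$ is near $1$, and also when $s_\ell(X)$ is small. We ask how far a better lifting could reduce these losses. To give the method every chance, we allow any dilation, and any right-hand side $R=UY-YB$ with $P_{\cH'}R=C$, as is done in \cite[Lemma 5.1]{CKS}. Three quantities then compete: the singular values of $Y$, the norm of $R$, and the rank of $R$.

The closest earlier results are two theorems of Foias, Frazho and Kaashoek, both of which keep $\|Y\|=\|X\|$. The first solves a problem of Sz.-Nagy: if $A$, $B$ and $X$ are contractions and both coefficients are replaced by their isometric dilations, then one can achieve $\|R\|\leq\sqrt{2\|C\|}$ \cite{FFK1}. Popescu \cite{Pop} extended this to several variables. These statements do not bound the rank of $R$. The second is the relaxed commutant lifting theorem \cite{FFK2}, which extends a theorem of Treil and Volberg \cite{TV}. Applied on $\ker C$, it gives $\rank R=\rank C$ whenever $B^*B\geq I$, but it does not bound $\|R\|$ in terms of $\|C\|$. Neither theorem controls the singular values after the first.

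Section \ref{S:prelim} collects our tools, and each of the next three sections pairs a lower bound with a construction.

Section \ref{S:norm} deals with norms. Theorem \ref{T:angles} shows that, for $\|A\|\leq1$ and $B$ bounded below by $a\geq1$, the estimates $\|Y\|\leq K\|X\|$ and $\|R\|\leq L\|C\|$ can be guaranteed precisely when
\[
\arcsec a+\arcsec K+\arcsec L\geq\frac{\pi}{2}.
\]
The lifting that does so also preserves the rank. Thus a blow-up as $a\to1$ is unavoidable if one insists on $R=C$, whereas $K=L=\sqrt2$ works for every $a\geq1$. Our hypothesis covers all normal $B$ allowed in Theorem \ref{T:CKS}, as well as isometries, but not all the non-normal $B$ allowed there.

Section \ref{S:sing} deals with singular values, for matrices with $\|A\|\leq 1$ and $\|B^{-1}\|<1$. Any $m$ non-zero singular values, the largest being one of them, can be preserved up to a factor $\sqrt m$ with $\rank R\leq m\rank C$ (Corollary \ref{C:sing}). With a smaller rank, no uniform factor is possible, even for self-adjoint $B$ (Example \ref{X:cauchy}). If all singular values are to be preserved with $\rank R\leq m\rank C$, and $X$ has condition number $\kappa$, then the worst-case loss lies between $\kappa^{1/(2m)}$ and $\sqrt m\,\kappa^{1/m}$.

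In Section \ref{S:both}, both coefficients are contractions and both are dilated to unitaries, a variant mentioned in \cite[Section 4]{CKS}. For $K>1$ and $C$ of finite rank, the optimal constant is $L=K/\sqrt{K^2-1}$, and it is attained with $\rank R\leq2\rank C$. Below this rank, the optimal constant lies between $L^2$ and $(1+1/K)L^2$ (Theorems \ref{T:both} and \ref{T:square}). For $K=1$, an example with $2\times2$ matrices shows that the two theorems of Foias, Frazho and Kaashoek cannot be combined for unitary dilations.

\section{Operator theoretic preliminaries}\label{S:prelim}

We write $\cB(\cH,\cH')$ for the bounded operators between two Hilbert spaces. In all that follows, $A\in\cB(\cH')$ is a contraction, $B\in\cB(\cH)$, $X\in\cB(\cH,\cH')$ and $C=AX-XB$.

\subsection{Dilations}
Put $D_A=(I-A^*A)^{1/2}$, and let $\cD_A$ be the closure of its range. The \emph{minimal isometric dilation} of $A$ acts on $\cK_A=\cH'\oplus\ell^2(\cD_A)$ by
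\[
V_A(x,d_1,d_2,\ldots)=(Ax,D_Ax,d_1,d_2,\ldots).
\]
It satisfies $P_{\cH'}V_A=AP_{\cH'}$, and it is unitary when $A^*$ is an isometry.

A unitary $U$ on a space containing $\cH'$ is a \emph{power dilation} of $A$ if $P_{\cH'}U^n|_{\cH'}=A^n$ for all $n\geq0$. The restriction of $U$ to the smallest reducing subspace containing $\cH'$ is then determined by $A$, up to a unitary equivalence fixing $\cH'$. For these facts, see \cite[Section I.4]{NF}.

We will use Krein's extension theorem \cite{Kr,DKW}: a bounded symmetric operator defined on a subspace of a Hilbert space has a self-adjoint extension to the whole space with the same norm. A Cayley transform gives the following version.

\begin{lemma}\label{L:rotate}
Let $S_0,S_1:\cH\to\cK$ be isometries with $\rank(S_0-S_1)\leq v<\infty$. Then there is a unitary $\Omega$ on $\cK$ such that
\[
\Omega S_1=S_0,\qquad\|\Omega-I\|\leq\|S_0-S_1\|,\qquad\rank(\Omega-I)\leq2v.
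\]
\end{lemma}
\begin{proof}
Put $\cN=\ker(S_0-S_1)$ and $\cF=S_0\cN^\perp+S_1\cN^\perp$. Then $\dim\cF\leq2v$, and $\cF$ is orthogonal to $S_0\cN=S_1\cN$. We let $\Omega=I$ on $\cF^\perp$, and may thus assume that $\cN=0$ and $\cK=\cF$.

Let $\eta=\|S_0-S_1\|$. If $\eta=2$, any unitary with $\Omega S_1=S_0$ will do. Otherwise, the parallelogram law shows that $S_0+S_1$ is bounded below by $\sqrt{4-\eta^2}$. Hence
\[
H(S_0+S_1)h=-i(S_0-S_1)h
\]
defines an operator of norm at most $\tau=\eta/\sqrt{4-\eta^2}$. It is symmetric, because $\langle(S_0-S_1)h,(S_0+S_1)h\rangle$ is purely imaginary. Extend $H$ by Krein's theorem and set $\Omega=(I+iH)(I-iH)^{-1}$. Then $\Omega S_1=S_0$ and $\|\Omega-I\|\leq2\tau/\sqrt{1+\tau^2}=\eta$.
\end{proof}

\subsection{Liftings}
A \emph{lifting} of \eqref{E:syl} is a pair $(U,Y)$, where $U$ is an isometry on a space $\cK\supset\cH'$ and $Y\in\cB(\cH,\cK)$, such that
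\[
P_{\cH'}Y=X\quad\text{and}\quad P_{\cH'}R=C,\qquad\text{where }R=UY-YB.
\]
Note that $P_{\cH'}UY=AX$ and $\ker R\subset\ker C$. Every isometry extends to a unitary, so it makes no difference whether $U$ is required to be unitary.

Our lower bounds apply to all liftings, while our constructions in Sections \ref{S:norm} and \ref{S:sing} use $U=V_A$. The dilation in Theorem \ref{T:CKS} extends $V_A$, so it can be used as well. The normalization $\|A\|=1$ of \cite{CKS} can be imposed on any of our examples by passing to $A\oplus1$ and adding a zero row to $X$, since a lifting of the new equation is a lifting of the old one.

The next lemma is the construction of the central solution in commutant lifting \cite{FFK2}. We include its proof, as we will need the formula for $R$.

\begin{lemma}\label{L:central}
Let $\cN\subset\cH$ be a subspace, let $\cE$ be a Hilbert space, and let $\Delta_0,\Delta_1\in\cB(\cH,\cE)$ satisfy
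\begin{equation}\label{E:energy}
\|Xh\|^2+\|\Delta_0h\|^2\leq\|AXh\|^2+\|\Delta_1h\|^2,\qquad h\in\cN.
\end{equation}
Then there are a lifting $(V_A,Y)$ and a contraction $\Gamma:\cE\to\ell^2(\cD_A)$ such that $Y^*Y\leq X^*X+\Delta_0^*\Delta_0$ and
\[
Rh=\big(Ch,\ \Gamma(\Delta_1-\Delta_0B)h\big),\qquad h\in\cN.
\]
\end{lemma}
\begin{proof}
By \eqref{E:energy}, the map $\Delta_1h\mapsto(D_AXh,\Delta_0h)$ is well defined and contractive on $\Delta_1\cN$. Extend it to a contraction $(\omega_1,\omega_2):\cE\to\cD_A\oplus\cE$. Induction gives
\[
\sum_{j=0}^{n-1}\|\omega_1\omega_2^jx\|^2+\|\omega_2^nx\|^2\leq\|x\|^2,
\]
so $\Gamma x=(\omega_1x,\omega_1\omega_2x,\omega_1\omega_2^2x,\ldots)$ defines a contraction. For $h\in\cN$ we have $\Gamma\Delta_1h=(D_AXh,\Gamma\Delta_0h)$. Therefore $Y=(X,\Gamma\Delta_0)$ satisfies $V_AYh=(AXh,\Gamma\Delta_1h)$ for $h\in\cN$, and the claims follow.
\end{proof}

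Our lower bounds on norms start from a simple estimate.

\begin{lemma}\label{L:triangle}
Let $U$ be an isometry and $P$ an orthogonal projection on $\cK$. If $|\beta|\geq1$, $\|y\|\leq K$ and $\|PUy\|\leq\|Py\|$, then
\[
\|(I-P)(U-\beta)y\|\geq\sqrt{K^2-\|PUy\|^2}-|\beta|\sqrt{K^2-\|Py\|^2}.
\]
\end{lemma}
\begin{proof}
For $K=\|y\|$ this is the triangle inequality, and the right-hand side is a non-increasing function of $K$.
\end{proof}

\section{Lifting with optimal norms}\label{S:norm}

We first determine the possible bounds on $\|Y\|$ and $\|R\|$. Scalar equations turn out to be the worst ones.

\begin{theorem}\label{T:angles}
For real numbers $a,K,L\geq1$, the following statements are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\arcsec a+\arcsec K+\arcsec L\geq\pi/2$.
\item Every equation \eqref{E:syl} with $\|A\|\leq1$ and $B^*B\geq a^2I$ has a lifting $(V_A,Y)$ such that $\|Y\|\leq K\|X\|$ and $R=WC$ for some operator $W$ with $\|W\|\leq L$.
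\item Every scalar equation with $0\leq A<1$, $B=a$ and $X=1$ has a lifting such that $\|Y\|\leq K$ and $\|R\|\leq L|C|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $K=\sec\theta$ and $L=\sec\varphi$ with $\theta,\varphi\in[0,\pi/2)$, and put $\mu=\tan\theta$ and $\lambda=\tan\varphi$. Then (i) says that $\theta+\varphi\geq\arcsin(1/a)$, and
\begin{equation}\label{E:sine}
\mu+\lambda=KL\sin(\theta+\varphi).
\end{equation}

(i)$\Rightarrow$(ii). We may assume that $\|X\|=1$. After decreasing $K$ and $L$, we may also assume equality in (i), so that $a(\mu+\lambda)=KL$. With $D_X=(I-X^*X)^{1/2}$, define $\Delta_0,\Delta_1:\cH\to\cH'\oplus\cH$ by
\[
\Delta_0h=(\mu Xh,\ KD_Xh),\qquad\Delta_1h=\Delta_0Bh-(\lambda Ch,0).
\]
Then $X^*X+\Delta_0^*\Delta_0=K^2I$. Given $h\in\cH$, put $u=XBh$ and $w=AXh$. The first component of $\Delta_1h$ is $g=(\mu+\lambda)u-\lambda w$, and the Cauchy--Schwarz inequality gives
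\[
\frac{KL}{a}\|u\|=\|g+\lambda w\|\leq L\sqrt{\|g\|^2+\|w\|^2}.
\]
Since $a\geq1$, it follows that
\[
\|AXh\|^2+\|\Delta_1h\|^2\geq\frac{K^2}{a^2}\|XBh\|^2+K^2\|D_XBh\|^2\geq\frac{K^2}{a^2}\|Bh\|^2\geq K^2\|h\|^2.
\]
This is \eqref{E:energy} with $\cN=\cH$. Lemma \ref{L:central} yields a lifting with $\|Y\|\leq K$ and $R=WC$, where $Wx=(x,-\lambda\Gamma(x,0))$. Finally, $\|W\|^2\leq1+\lambda^2=L^2$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $\theta+\varphi<\arcsin(1/a)$. Then $\alpha=K\lambda/L=\sin\varphi/\cos\theta$ belongs to $[0,1)$. Take $A=\alpha$ and a lifting as in (iii). The component of $R$ in $\cH'$ is $C=\alpha-a$, so the orthogonal component has norm at most $\lambda(a-\alpha)$. By Lemma \ref{L:triangle},
\[
\sqrt{K^2-\alpha^2}-a\mu\leq\lambda(a-\alpha).
\]
Since $\sqrt{K^2-\alpha^2}+\lambda\alpha=K(1+\lambda^2)/L=KL$, this means that $KL\leq a(\mu+\lambda)$. By \eqref{E:sine} we get $\sin(\theta+\varphi)\geq1/a$, a contradiction.
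\end{proof}

The factorization in (ii) gives $\rank R=\rank C$, and also $s_j(R)\leq Ls_j(C)$ for all $j$ when $C$ is compact. We single out three cases.

\begin{corollary}
Consider the equations \eqref{E:syl} with $\|A\|\leq1$ and $B^*B\geq a^2I$.
\begin{enumerate}[{\rm (a)}]
\item If $a>1$ and $R=C$ is required, the best constant in $\|Y\|\leq K\|X\|$ is $a/\sqrt{a^2-1}$.
\item If $a>1$ and $\|Y\|=\|X\|$ is required, the best constant in $\|R\|\leq L\|C\|$ is $a/\sqrt{a^2-1}$.
\item If $a\geq1$, there is always a lifting with $\|Y\|\leq\sqrt2\|X\|$, $\|R\|\leq\sqrt2\|C\|$ and $\rank R=\rank C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{T:angles} with $L=1$, with $K=1$, and with $K=L=\sqrt2$. In the first case $\lambda=0$, so the construction gives $R=C$.
\end{proof}

\section{Lifting and singular values}\label{S:sing}

In this section $\cH$ has finite dimension $N$, and $s_1(X)\geq\cdots\geq s_N(X)$ are the eigenvalues of $(X^*X)^{1/2}$. Every lifting has $s_j(Y)\geq s_j(X)$. When $X$ is injective, we measure the loss by
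\[
\delta(Y)=\max_{1\leq j\leq N}\frac{s_j(Y)}{s_j(X)}.
\]

\subsection{Preserving prescribed singular values}
We begin by realizing each singular value on a subspace that is nearly invariant for $B^{-1}$. The use of invariant semidefinite subspaces for such a purpose comes from proofs of the Adamjan--Arov--Krein theorem \cite{BH,TV}.

\begin{lemma}\label{L:subspace}
Assume that $\|A\|\leq1$, $\|B^{-1}\|<1$ and $\rank C=v$. Let $t>0$, and let $d$ be the number of indices $j$ with $s_j(X)\leq t$. Then there is a subspace $\cM\subset\cH$ such that
\[
\dim\cM=d,\qquad\|XP_\cM\|\leq t,\qquad\dim(\cM+B^{-1}\cM)\leq d+v.
\]
\end{lemma}
\begin{proof}
Suppose first that $t$ is not a singular value of $X$. The Hermitian form $q(h)=t^2\|h\|^2-\|Xh\|^2$ then has $d$ positive and $N-d$ negative squares. For non-zero $h\in\ker C$,
\[
q(Bh)=t^2\|Bh\|^2-\|AXh\|^2>q(h).
\]
The form $q(y)-q(x)$ on $\cH\oplus\cH$ has $N$ positive and $N$ negative squares, and it is positive definite on the graph of $B|_{\ker C}$, which has dimension $N-v$. We can therefore adjoin $v$ vectors $(x_i,y_i)$ to this graph and obtain a positive definite subspace of dimension $N$. Positive definiteness survives a small perturbation of the $x_i$, so we may assume that they span a complement of $\ker C$. The enlarged subspace is then the graph of an operator $Z\in\cB(\cH)$ with
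\[
Z|_{\ker C}=B|_{\ker C},\qquad q(Zh)>q(h)\quad(h\neq0).
\]

In particular, $Z$ has no eigenvalue of modulus $1$. Let $\cM$ and $\cM'$ be its spectral subspaces for the outside and the inside of the unit circle. For $h\in\cM$ we have $q(h)\geq q((Z|_\cM)^{-n}h)\to0$, and for $h\in\cM'$ we have $q(h)\leq q(Z^nh)\to0$. Thus $q\geq0$ on $\cM$ and $q\leq0$ on $\cM'$. It follows that $\dim\cM\leq d$ and $\dim\cM'\leq N-d$, so both are equalities. Also, $\cM\cap B^{-1}\cM$ contains $\cM\cap\ker C$, which has dimension at least $d-v$. This proves the three assertions.

If $t$ is a singular value, apply the above to a sequence decreasing to $t$, and take a limit point of the projections $P_\cM$. The third assertion passes to the limit because the rank of the row $(P_\cM\ \ B^{-1}P_\cM)$ is lower semicontinuous.
\end{proof}

Several such subspaces can be combined by taking a harmonic mean.

\begin{theorem}\label{T:sing}
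Assume that $\dim\cH<\infty$, $\|A\|\leq1$, $\|B^{-1}\|<1$ and $\rank C=v$. Let $t_1,\ldots,t_m$ be positive numbers with $t_1=\|X\|$. Then there is a lifting $(V_A,Y)$ with $\rank R\leq mv$ such that
\[
s_j(Y)\leq\sqrt m\,t_i\quad\text{whenever}\quad s_j(X)\leq t_i.
\]
\end{theorem}
\begin{proof}
Let $\cM_i$ be given by Lemma \ref{L:subspace} for $t=t_i$, and let $P_i$ be the projection onto it. Note that $P_1=I$. Define
\[
Q=\frac1m\sum_{i=1}^m t_i^{-2}P_i,\qquad H=Q^{-1}.
\]
Since $\|XP_i\|\leq t_i$, we have $XQX^*\leq I$, or equivalently $X^*X\leq H$. Since $Q\geq P_i/(mt_i^2)$, at least $\dim\cM_i$ eigenvalues of $H$ are at most $mt_i^2$. Hence it suffices to find a lifting with $Y^*Y\leq H$ and $\rank R\leq mv$.

The operator $B^{-1}P_i(B^{-1})^*$ is a positive contraction with range $B^{-1}\cM_i$. It is therefore dominated by the projection onto $\cM_i+B^{-1}\cM_i$. This projection equals $P_i+E_i$, where $E_i$ is a projection of rank at most $v$, and $E_1=0$. Summing over $i$, we find $E\geq0$ of rank at most $(m-1)v$ with
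\[
B^{-1}Q(B^{-1})^*\leq Q+E.
\]
Taking inverses yields
\[
B^*HB\geq(Q+E)^{-1}=H-E',\qquad E'=Q^{-1}E(Q+E)^{-1}.
\]
The subspace $\cN=\ker C\cap\ker E'$ has codimension at most $mv$. Put $\Delta_0=(H-X^*X)^{1/2}$ and $\Delta_1=\Delta_0B$. For $h\in\cN$ we have $AXh=XBh$, and so
\[
\|AXh\|^2+\|\Delta_1h\|^2=\langle HBh,Bh\rangle\geq\langle Hh,h\rangle=\|Xh\|^2+\|\Delta_0h\|^2.
\]
Lemma \ref{L:central} now gives a lifting with $Y^*Y\leq H$ for which $R$ vanishes on $\cN$.
\end{proof}

\begin{corollary}\label{C:sing}
Assume that $\dim\cH=N<\infty$, $\|A\|\leq1$, $\|B^{-1}\|<1$ and $\rank C=v$. Let $m\geq1$.
\begin{enumerate}[{\rm (a)}]
\item If $1=\ell_1<\cdots<\ell_m\leq N$ and $s_{\ell_m}(X)>0$, there is a lifting with $\rank R\leq mv$ and $s_{\ell_i}(Y)\leq\sqrt m\,s_{\ell_i}(X)$ for every $i$.
\item If $X$ is injective and $\kappa=s_1(X)/s_N(X)$, there is a lifting with $\rank R\leq mv$ and $\delta(Y)\leq\sqrt m\,\kappa^{1/m}$.
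\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $t_i=s_{\ell_i}(X)$. For (b), take $t_i=\|X\|\kappa^{-(i-1)/m}$, and note that each $s_j(X)$ lies in one of the intervals $[\kappa^{-1/m}t_i,t_i]$.
\end{proof}

\subsection{A lower bound}
The opposite estimate holds for every equation with $X$ invertible and $0<\|A\|<1$. The idea is to apply the low rank perturbation argument of \cite[Theorem 2.1]{BT} to the quotient $YX^{-1}$. Its singular values must decay, yet none of them is below $1$.

\begin{theorem}\label{T:det}
Let $A,B,X\in\IC^{N\times N}$, with $X$ invertible and $0<\|A\|<1$. Let $r\geq1$ be an integer. Then every lifting with $\rank R\leq r$ satisfies
\[
\prod_{j=1}^N\frac{s_j(Y)}{s_j(X)}\geq\|A\|^{-p},\qquad\text{where }p=\sum_{i=0}^{N-1}\Big\lfloor\frac ir\Big\rfloor.
\]
In particular, $\delta(Y)\geq\|A\|^{1-N/(2r)}$, and $\delta(Y)\geq\|A\|^{-1/N}$ if $r<N$.
\end{theorem}
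\begin{proof}
Put $T=YX^{-1}$. Since $P_{\cH'}T=I$, we have $s_N(T)\geq1$. If $h\in\ker R$, then $Ch=0$ and
\[
UTXh=UYh=YBh=TXBh=TAXh.
\]
Thus $T-U^*TA$ vanishes on $X\ker R$, and so has rank at most $r$. Consequently
\[
s_{j+r}(T)\leq s_j(U^*TA)\leq\|A\|s_j(T),\qquad1\leq j\leq N-r.
\]
Iterating gives $s_{N-i}(T)\geq\|A\|^{-\lfloor i/r\rfloor}$ for $0\leq i<N$. The first assertion follows, because $\det(Y^*Y)=\det(T^*T)\det(X^*X)$. Finally, $\lfloor i/r\rfloor\geq(i+1)/r-1$ gives $p/N\geq N/(2r)-1$, and $p\geq1$ if $r<N$.
\end{proof}

\subsection{Two examples}
The first example shows that the rank $mv$ in Corollary \ref{C:sing}(a) cannot be lowered at all, whatever constant replaces $\sqrt m$.

\begin{example}\label{X:cauchy}
Fix $m\geq2$, $v\geq1$, $1<a<b$ and $0<\alpha<1$. Choose distinct numbers $\alpha_1,\ldots,\alpha_m\in(0,\alpha]$ and distinct numbers $\beta_1,\ldots,\beta_m\in[a,b]$. Let
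\[
A=\operatorname{diag}(\alpha_i)\otimes I_v,\qquad B=\operatorname{diag}(\beta_j)\otimes I_v,\qquad X=\Big(\frac1{\alpha_i-\beta_j}\Big)_{i,j}\otimes I_v.
\]
Then $\rank C=v$, and $X$ is invertible because Cauchy matrices are. The singular values of $X$ come in constant blocks of length $v$, starting at the indices $\ell_i=1+(i-1)v$. By Theorem \ref{T:det}, every lifting with $\rank R<mv$ satisfies
\[
\max_{1\leq i\leq m}\frac{s_{\ell_i}(Y)}{s_{\ell_i}(X)}=\delta(Y)\geq\alpha^{-1/(mv)}.
\]
This tends to infinity as $\alpha\to0$.
\end{example}

The second example shows that the exponent in Corollary \ref{C:sing}(b) is correct up to a factor of two.

\begin{example}\label{X:shift}
Fix $\kappa>1$, $n\geq2$ and $v\geq1$. Put $\rho=\kappa^{-1/(n-1)}$ and $a=\rho^{-1/n}>1$. On the standard basis $e_0,\ldots,e_{n-1}$ of $\IC^n$, define $X_0e_j=\rho^je_j$ and
\[
A_0e_j=a\rho\,e_{j+1},\quad B_0e_j=a\,e_{j+1}\quad(j<n-1),\qquad A_0e_{n-1}=0,\quad B_0e_{n-1}=a\,e_0.
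\]
Then $A_0X_0-X_0B_0=-a\,e_0e_{n-1}^*$. Tensoring with $I_v$ gives an equation in which $B$ is normal, $\|B^{-1}\|<1$, $\rank C=v$, and $X$ has condition number $\kappa$. Since $\|A\|=\kappa^{-1/n}$ and $N=nv$, Theorem \ref{T:det} shows that every lifting with $\rank R\leq r$ has
\[
\delta(Y)\geq\kappa^{\frac{v}{2r}-\frac1n}.
\]
For $r=mv$, this tends to $\kappa^{1/(2m)}$ as $n\to\infty$. In particular, to guarantee $\delta(Y)\leq M$ in all dimensions, for a given $M>1$, one must allow $R$ to have rank at least $v\log\kappa/(2\log M)$.
\end{example}

These examples limit what a lifting can retain. They do not obstruct the decay of the singular values of $X$, which can also be estimated directly from von Neumann's inequality and \cite[Corollary 2.2]{BT}.

\section{Dilating both coefficients}\label{S:both}

Now let $A$ and $B$ be contractions, with unitary power dilations $U$ on $\cK'$ and $V$ on $\cK$. In the spirit of the intertwiner lifting theorem \cite[Corollary 5.9]{Pau}, we call $Y\in\cB(\cK,\cK')$ a \emph{two-sided lifting} of $X$ if
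\begin{equation}\label{E:twosided}
P_{\cH'}U^mYV^n|_\cH=A^mXB^n,\qquad m,n\geq0.
\end{equation}
In this section $R=UY-YV$, so that $P_{\cH'}R|_\cH=C$.

\begin{theorem}\label{T:both}
Let $A$ and $B$ be contractions with unitary power dilations $U$ and $V$. Let $K>1$ and $L=K/\sqrt{K^2-1}$.
\begin{enumerate}[{\rm (a)}]
\item If $\rank C=v<\infty$, there is a two-sided lifting with
\[
\|Y\|\leq K\|X\|,\qquad\|R\|\leq L\|C\|,\qquad\rank R\leq2v.
\]
No constant smaller than $L$ works for all equations, even if the condition on $\rank R$ is dropped.
\item For arbitrary $C$, there is a two-sided lifting with $\|Y\|\leq K\|X\|$ and $R=WCW'$, where
\[
\|W\|\|W'\|\leq\frac{K}{K-1}=\Big(1+\frac1K\Big)L^2.
\]
In particular, $\rank R=\rank C$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\|X\|=1$. It is enough to produce $Y$ for one pair of power dilations. Indeed, we can then compress $Y$ to the minimal dilations, which are direct summands of all others, and extend it by zero. This preserves \eqref{E:twosided}, and $R$ is compressed and extended in the same way.

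(a) Replacing $(B,X,C)$ by $(V_B,XP_\cH,CP_\cH)$, we may assume that $B$ is an isometry. As in the coupling approach to commutant lifting \cite{FHK}, we will place both dilations on one space.

Put $\Delta=(K^2I-X^*X)^{1/2}$. For $0\leq t\leq1$, consider the contraction $T_t=(1-t)XB+tAX$ and the invertible operator $G_t=K^2I-T_t^*T_t$. Let $F_t\in\cB(\cH)$ solve the linear differential equation
\[
F_t'=-F_tN_t,\qquad F_0=\Delta B,\qquad\text{where }N_t=G_t^{-1}T_t^*C.
\]
Both $F_t^*F_t$ and $G_t$ solve $M'=-N_t^*M-MN_t$, and they agree at $t=0$. Hence $F_t^*F_t=G_t$ for all $t$, and
\[
\|F_tG_t^{-1}T_t^*\|=\|G_t^{-1/2}T_t^*\|\leq(K^2-1)^{-1/2}.
\]
Integrating the differential equation, we obtain
\begin{equation}\label{E:F}
F_1-F_0=\Lambda C\quad\text{for some }\Lambda\text{ with }\|\Lambda\|\leq(K^2-1)^{-1/2}.
\end{equation}

Let $\cG\supset\cH$ be a Hilbert space of infinite dimension greater than that of $\cH\oplus\cH'$. Since
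\[
\|D_AXh\|^2+\|\Delta h\|^2=K^2\|h\|^2-\|AXh\|^2=\|F_1h\|^2,
\]
there is an isometry $\omega:\cH'\oplus\cG\to\cG$ with $\omega(D_AXh,\Delta h)=F_1h$ for $h\in\cH$. The formula $U_0(x,g)=(Ax,\omega(D_Ax,g))$ defines an isometry on $\cH'\oplus\cG$ with $P_{\cH'}U_0=AP_{\cH'}$. Let $U$ be a unitary extension of $U_0$ to a space $\cK$. It is a power dilation of $A$.

Define three isometries from $\cH$ into $\cH'\oplus\cG$ by
\[
Jh=\tfrac1K(Xh,\Delta h),\qquad S_0h=\tfrac1K(XBh,F_0h),\qquad S_1h=\tfrac1K(AXh,F_1h).
\]
Then $JB=S_0$ and $UJ=S_1$. By \eqref{E:F}, the difference $S_1-S_0$ has rank at most $v$ and norm at most $L\|C\|/K$. Let $\Omega$ be given by Lemma \ref{L:rotate}, and put $V=\Omega U$. Then $VJ=JB$, so $V$ is a power dilation of $B$ once $\cH$ is identified with $J\cH$. The operator $Y=KI$ is a two-sided lifting, because
\[
P_{\cH'}U^mYV^nJ=KP_{\cH'}U_0^mJB^n=A^mXB^n.
\]
Moreover, $R=K(I-\Omega)U$ has rank at most $2v$ and norm at most $L\|C\|$.

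For optimality, consider the scalar equations with $B=1$. There $V$ is the identity on $\cH$, so a two-sided lifting restricts to a lifting on $\cH$. Theorem \ref{T:angles} with $a=1$ excludes every constant smaller than $L$.

(b) Put $L_1=\sqrt{K/(K-1)}$, so that $\arcsec\sqrt K+\arcsec L_1=\pi/2$. Theorem \ref{T:angles}, applied with $a=1$ to $A$, $V_B$ and $XP_\cH$, gives $Y_1:\cK_B\to\cK_A$ and $W_1$ such that
\[
P_{\cH'}Y_1=XP_\cH,\qquad\|Y_1\|\leq\sqrt K,\qquad V_AY_1-Y_1V_B=W_1CP_\cH,\qquad\|W_1\|\leq L_1.
\]
The minimal isometric dilations of $V_B^*$ and $V_A^*$ are unitary. Call them $V^*$ and $U^*$, so that $V$ extends $V_B$ and $U$ extends $V_A$. Repeat the previous step with $(V_B^*,V_A^*,Y_1^*)$ in place of $(A,B,X)$, and take adjoints. We obtain $Y$ and $W_2$ with
\[
Y|_{\cK_B}=Y_1,\qquad\|Y\|\leq K,\qquad UY-YV=W_1CP_\cH W_2^*,\qquad\|W_2\|\leq L_1.
\]
Finally, $P_{\cH'}U^mYV^n|_\cH=P_{\cH'}V_A^mY_1V_B^n|_\cH=A^mXB^n$.
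\end{proof}

\subsection{The threshold at twice the rank}
The doubling of the rank in (a) and the squaring of the constant in (b) cannot both be avoided. To see this, we put an extremal scalar equation at the point $1$ of the unit circle, put its adjoint at the point $-1$, and join the two by a right-hand side of rank one. The rank constraint then makes the two costs multiply.

\begin{theorem}\label{T:square}
Let $v\geq1$, $K\geq1$ and $\epsilon>0$. There are $A,B,X\in\IC^{2v\times2v}$ of norm $1$, with $A$ and $B$ self-adjoint and $\rank C=v$, that have the following property. For any unitary power dilations of $A$ and $B$, every two-sided lifting with $\|Y\|\leq K$ and $\rank R<2v$ satisfies
\begin{enumerate}[{\rm (a)}]
\item $\|R\|\geq\Big(\dfrac{K^2}{K^2-1}-\epsilon\Big)\|C\|$, if $K>1$;
\item $\|R\|\geq2-\epsilon$ although $\|C\|\leq\epsilon$, if $K=1$.
\end{enumerate}
\end{theorem}
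\begin{proof}
Let $x,\alpha\in(0,1)$, and put $y=1-x^2$ and $w=-(1-\alpha)^2x^2/(4\alpha y)$. Consider
\[
A=\begin{pmatrix}\alpha&0\\0&-1\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&-\alpha\end{pmatrix},\qquad
X=\begin{pmatrix}x&y\\w&x\end{pmatrix},\qquad
C=\begin{pmatrix}(\alpha-1)x&2\alpha y\\-2w&(\alpha-1)x\end{pmatrix},
\]
where each entry stands for a multiple of $I_v$. Then $AX-XB=C$, and $\rank C=v$ by the choice of $w$. Put $c=\|X\|$; we will divide $X$ by $c$ at the end. As $\alpha\to1$ with $x$ fixed, we have $w\to0$ and $\|C\|\to2y$. We also have $c\to1$, since the limit of $X$ has singular values $1$ and $x^2$.

Let $Y$ be a two-sided lifting with $\|Y\|\leq Kc$ and $\rank R<2v$. Let $J_1:\IC^v\to\cK$ be the inclusion of the first summand of $\cH$, and let $J_2:\IC^v\to\cK'$ be the inclusion of the second summand of $\cH'$. Put $R_1=RJ_1$ and $R_2=J_2^*R$.

We first bound $R_1$ and $R_2^*$ from below. If $h\in\ran J_1$ is a unit vector, then $Bh=h$, which forces $Vh=h$. Thus $Rh=(U-1)Yh$. By \eqref{E:twosided},
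\[
\|P_{\cH'}Yh\|^2=x^2+w^2,\qquad\|P_{\cH'}UYh\|^2=\alpha^2x^2+w^2,\qquad\|P_{\cH'}Rh\|\geq(1-\alpha)x.
\]
Lemma \ref{L:triangle} therefore gives $\|Rh\|\geq\sigma$, where $\sigma>0$ is defined by
\[
\sigma^2=(1-\alpha)^2x^2+\Big(\sqrt{K^2c^2-w^2-\alpha^2x^2}-\sqrt{K^2c^2-w^2-x^2}\Big)^2.
\]
Likewise, a unit vector $g\in\ran J_2$ satisfies $U^*g=-g$, so $R^*g=-(V^*+1)Y^*g$. The projections of $Y^*g$, $V^*Y^*g$ and $R^*g$ onto $\cH$ are $X^*g$, $B^*X^*g$ and $C^*g$. They obey the same three relations as above, so $\|R^*g\|\geq\sigma$. It follows that $\ran R_2^*$ has dimension $v$, and that $\|R_1R_2z\|\geq\sigma^2\|z\|$ for $z\in\ran R_2^*$.

Next we use the rank, through Wedderburn's rank reduction. Since $J_2^*RJ_1=-2wI_v$, the operator
\[
F=R+\frac1{2w}R_1R_2
\]
vanishes on $\ran J_1$. It also vanishes on $\ker R$, which meets $\ran J_1$ trivially. Hence $\rank F\leq\rank R-v<v$, and $F$ annihilates some unit vector $z\in\ran R_2^*$. We conclude that
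\[
\|R\|\geq\|Rz\|\geq\frac{\sigma^2}{2|w|}.
\]

This bound depends on neither $Y$ nor the dilations. As $\alpha\to1$,
\[
\frac{\sigma^2}{(1-\alpha)^2}\longrightarrow x^2+\frac{x^4}{K^2-x^2}=\frac{K^2x^2}{K^2-x^2},
\qquad\text{and so}\qquad
\frac{\sigma^2}{2|w|}\longrightarrow2y\,\frac{K^2}{K^2-x^2}.
\]
For $K=1$ the last limit equals $2$. Recalling that $\|C\|\to2y=2(1-x^2)$ and $c\to1$, we obtain both statements by choosing first $x$ and then $\alpha$ close to $1$.
\end{proof}

Part (b) is not vacuous. Two-sided liftings with $\|Y\|=\|X\|$ and $\rank R=\rank C$ always exist: in the proof of Theorem \ref{T:both}(b), use the relaxed commutant lifting theorem in place of Theorem \ref{T:angles}. For such liftings, the trivial bound $\|R\|\leq2\|X\|$ thus cannot be improved in general, however small $\|C\|$ is required to be.

\section{Conclusion}

We set out to measure how far the lifting theorem of Clou\^atre, Klippenstein and Slevinsky can be improved. When $B$ is bounded below by $a\geq1$, Theorem \ref{T:angles} gives the complete answer for norms, at no cost in rank. In the settings of Sections \ref{S:sing} and \ref{S:both}, further demands have a definite worst-case price: the rank is multiplied by $m$ to retain $m$ singular values, and by $2$ to dilate both coefficients with the optimal constant. Two quantitative gaps remain open.
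\begin{enumerate}
\item For $\rank R\leq m\rank C$, Corollary \ref{C:sing} and Example \ref{X:shift} place the worst-case value of the least $\delta(Y)$ between $\kappa^{1/(2m)}$ and $\sqrt m\,\kappa^{1/m}$. What is the true exponent, and can $\sqrt m$ be replaced by an absolute constant? If it can, then a rank of order $(\rank C)\log\kappa$ is sufficient, as well as necessary, to keep all singular values within a constant factor when $\kappa$ is large.
\item For two-sided liftings that preserve the rank, Theorems \ref{T:both} and \ref{T:square} place the optimal constant between $K^2/(K^2-1)$ and $K/(K-1)$. What is its exact value?
\end{enumerate}

\end{document}
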